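# Consumption and Portfolio Choice with Borrowing Constraints: A Short Proof of Smoothness and a Corrected Uniqueness Statement

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We give an elementary proof of the central theorem of Vila and Zariphopoulou (1994) on infinite-horizon consumption and investment with constant market coefficients and an affine borrowing limit. Utility is increasing, strictly concave and twice continuously differentiable, it satisfies the Inada conditions, and the value function is finite. We show that the value function is a classical solution of the Bellman equation. The key step is that a degeneracy of the equation would make the second derivative of a concave function fail to be locally integrable. The original uniqueness assertion is false without a further condition. We prove it when the discount rate exceeds the expected return at maximal leverage. For all parameter values, we prove that a sharp growth condition singles out the value function among the solutions.

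## I. INTRODUCTION

This paper concerns an investor who lives forever, trades a bond and a stock, keeps her wealth $W$ non-negative, and may hold at most $k(W+L)$ dollars of stock. Theorem 2.1 of Vila and Zariphopoulou (1994), hereafter VZ, states that her value function is the unique $C^2$ solution of the Bellman equation with the natural value at zero. The theorem is difficult because the investor controls the volatility of her wealth and can make it vanish.

VZ, following Zariphopoulou (1994), begin with a uniqueness theorem for constrained viscosity solutions. They add a second noise, bound the second derivatives of the regularized value functions, pass to the limit, and apply elliptic regularity theory. They refer to the companion paper for the uniqueness theorem and the second-derivative bound.

The closest later work is Tian and Zhu (2022), who allow utility to depend on wealth and take the borrowing limit to be bounded away from zero. They also start from the viscosity characterization. They use elliptic theory where the constraint binds and a Legendre transform where it does not, and then treat the junction points. Tian, Tian, Zhou and Zhu (2025) handle recursive utility through a sequence of auxiliary value functions. Strulovici and Szydlowski (2015) prove smoothness for general one-dimensional problems, but require compact controls and volatility bounded away from zero.

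Our proof needs no regularization, duality, elliptic regularity theory or uniqueness theorem for viscosity solutions, and it never locates the region where the constraint binds. Its tools are Itô's formula, the strong Markov property of Brownian motion, calculus, and Lebesgue's theorem on monotone functions. No lemma of VZ is assumed.

The step we believe to be new is Lemma 3.3, which rules out degeneracy. Several other ingredients are known:

- Lemma 3.1 is the viscosity property of value functions (Lions (1983)), proved here in the form we need.
- Solving the Bellman equation for the second derivative is the device of Strulovici and Szydlowski.
- Combining concavity with the subsolution inequality to exclude kinks and bound curvature is a familiar argument. See Chen and Qian (2026) for a recent use with uniformly elliptic operators.
- The shift of initial wealth in Lemma 4.1 is in the spirit of Davis and Norman (1990) and Herdegen, Hobson and Jerome (2021).

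One part of the original statement has to be corrected. Under the hypotheses of VZ, the Bellman equation can have infinitely many smooth, concave, increasing solutions with the prescribed value at zero (Proposition 4.2). We therefore prove the existence and regularity assertion in full, and the uniqueness assertion as printed when $\beta>r+k\mu$, in the notation of Section II. For all parameter values we give a growth condition that is necessary and sufficient for a solution to be the value function.

Section II sets out the model and the theorem. Section III proves smoothness. Section IV proves uniqueness and gives the counterexample. Section V concludes. The appendices contain the dynamic programming arguments, the boundary estimates and the case $k=0$.

## II. THE MODEL

### 2.1. The Investor's Problem

Fix $r,k,L\ge0$ and $\mu,\sigma,\beta>0$, and put
$$K(w)=k(w+L),\qquad \gamma=\frac{\mu^2}{2\sigma^2}.$$
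When $k=0$ we may and do take $L=0$. Let $B$ be a Brownian motion with completed natural filtration $(\mathcal F_t)$.

A policy is a progressively measurable pair $(X,C)$, the stock holding and the consumption rate, with $C\ge0$ and with $X^2$ and $C$ locally integrable in time. Wealth follows
$$dW_t=(rW_t+\mu X_t-C_t)\,dt+\sigma X_t\,dB_t,\qquad W_0=w .$$
The policy is *admissible* if $W_t\ge0$ and $X_t\le K(W_t)$. Short sales are unrestricted. The value function $J(w)$ is the supremum over admissible policies of
$$U(C)=E\int_0^\infty e^{-\beta t}u(C_t)\,dt ,$$
where $U(C)=-\infty$ if the negative part has infinite expectation. We assume throughout:

**(A1)** $u\in C^2(0,\infty)$ is strictly increasing and strictly concave, with $u'(0+)=\infty$ and $u'(\infty)=0$. We set $u(0)=u(0+)\ge-\infty$.

**(A2)** $J$ is finite on $(0,\infty)$.

VZ take $u\in C^3$ and use its strict concavity implicitly. They obtain (A2) in their Remark 2.1 from the assumed finiteness of the unconstrained value.

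Call a policy *integrable* if $E\int_0^\infty e^{-\beta t}|u(C_t)|\,dt<\infty$. By (A2), only integrable policies matter in the definition of $J(w)$ for $w>0$.

### 2.2. Properties of the Value Function

*Lemma 2.1: (i) Every admissible policy satisfies $E\int_0^\infty e^{-(r+k\mu)t}C_t\,dt\le w+L$.*

*(ii) $J$ is concave and strictly increasing on $(0,\infty)$.*

*Proof:* (i) Since $rW+\mu X\le(r+k\mu)(W+L)$, the process
$$e^{-(r+k\mu)t}(W_t+L)+\int_0^te^{-(r+k\mu)s}C_s\,ds$$
is a non-negative local supermartingale.

(ii) Convex combinations of admissible policies are admissible, and extra wealth can be left in the bond. So $J$ is concave and non-decreasing, and it suffices to exclude $J(w+1)=J(w)$.

Suppose this equality holds, and take integrable policies from $w$ with $U(C^n)\to J(w)$. One more unit of wealth finances $C^n+1_{[0,1]}$, so
$$E\int_0^1e^{-\beta t}\,[u(C^n_t+1)-u(C^n_t)]\,dt\to0 .$$
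As $u(c+1)-u(c)$ is positive and decreasing in $c$, this forces $C^n\to\infty$ in measure on $[0,1]\times\Omega$, contrary to (i). ■

To describe the growth of $J$, define
$$\rho(\alpha)=\alpha\max_{0\le\pi\le k}\Big[r+\mu\pi-\tfrac12(1-\alpha)\sigma^2\pi^2\Big],\qquad
\theta=\max\{\alpha\in[0,1]:\rho(\alpha)\le\beta\}.\tag{2.1}$$
The function $\rho$ is continuous, with $\rho(0)=0$ and $\rho(1)=r+k\mu$. Hence $\theta=1$ if $\beta\ge r+k\mu$. Otherwise $0<\theta<1$ and $\rho(\theta)=\beta$.

*Lemma 2.2: (i) $J(0+)=J(0)=u(0)/\beta$. (ii) $J(w)=o(w^\theta)$ as $w\to\infty$.*

*Proof:* See Appendix B. ■

### 2.3. The Bellman Equation and the Main Theorem

Write
$$\tilde u(p)=\sup_{C\ge0}\,[u(C)-Cp],\qquad M(w,p,q)=\sup_{X\le K(w)}\Big[\tfrac12\sigma^2X^2q+\mu Xp\Big],$$
$$H(w,p,q)=M(w,p,q)+\tilde u(p)+rwp .$$
The function $\tilde u$ is non-increasing. On $(0,\infty)$ it is finite, $C^1$ and strictly convex, and $\tilde u(\infty)=u(0)$.

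For $p\ge0\ge q$, the supremum defining $M$ is attained in $[0,K(w)]$. On that range $M$ is continuous, non-decreasing in $w$ and $q$, and subadditive in $(p,q)$. Moreover,
$$0\le M(w,p,q)\le M(w,p,0)=\mu K(w)p,\qquad M(w,p,q)\le\frac{\gamma p^2}{|q|}\quad(q<0).\tag{2.2}$$

A *solution* is a function $V\in C^2(0,\infty)$ such that
$$\beta V(w)=H\big(w,V'(w),V''(w)\big)\quad(w>0),\qquad V(0+)=u(0)/\beta .\tag{2.3}$$
This is equation (2.6) of VZ. Since $H=+\infty$ when $p<0$ or $q>0$, every solution is non-decreasing and concave.

***Theorem 2.1:*** *Assume (A1) and (A2).*

*(i) $J$ belongs to $C^2(0,\infty)$, is continuous at $0$ (in the extended sense if $u(0)=-\infty$), and solves (2.3).*

*(ii) If $\beta>r+k\mu$, then $J$ is the only solution.*

*(iii) For all parameter values, $J$ is the smallest solution, and a solution $V$ equals $J$ if and only if $V(w)=o(w^\theta)$ as $w\to\infty$.*

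## III. SMOOTHNESS OF THE VALUE FUNCTION

We first outline the argument. Define the *surplus*
$$S(w,p)=\beta J(w)-\tilde u(p)-rwp\qquad(w,p>0).$$
It is continuous, and concave in $p$. The Bellman equation reads $S(w,J')=M(w,J',J'')$, so the surplus is the gain from access to the stock. Where it is positive, the equation can be solved for $J''$. If it vanished at a point $w_0$, it would be at most of order $|w-w_0|$ on one side of $w_0$. So small a gain requires curvature of order $1/|w-w_0|$, which no concave function has.

Let $\partial J(w)=[J'_+(w),J'_-(w)]$ be the set of supergradients. By Lemma 2.1 it lies in $(0,\infty)$. The control problem enters this section only through Lemmas 2.1, 2.2 and the following statement.

*Lemma 3.1: Let $w,p>0$, $q\le0$ and $P(x)=J(w)+p(x-w)+\frac12q(x-w)^2$.*

*(i) If $J(x)\ge P(x)+o((x-w)^2)$ as $x\to w$, then $S(w,p)\ge M(w,p,q)$.*

*(ii) If $J(x)\le P(x)+o((x-w)^2)$ as $x\to w$, and $q<0$, then $S(w,p)\le M(w,p,q)$.*

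*Proof:* See Appendix A. ■

Call $w$ *regular* if the monotone function $J'_+$ is differentiable at $w$, and write $J''(w)\le0$ for that derivative. By Lebesgue's theorem, almost every point is regular and $J''$ is locally integrable. At a regular point $J'$ exists, and integrating $J'_+$ gives a second-order Taylor expansion of $J$. Lemma 3.1 therefore yields, at every regular point,
$$S(w,J')\ge M(w,J',J''),\quad\text{with equality if }J''(w)<0.\tag{3.1}$$

*Lemma 3.2: Let $q<0$. If $S(w,p)>M(w,p,q)$ for all $w\in(a,b)$ and all $p\in\partial J(w)$, then $J(w)-\frac12qw^2$ is convex on $(a,b)$.*

*Proof:* Otherwise this function rises above one of its chords, and the difference has a local maximum at some $w\in(a,b)$. A parabola with second derivative $q$ then touches $J$ from above at $w$. Its slope there lies in $\partial J(w)$, which contradicts Lemma 3.1(ii). ■

The next lemma is the heart of the proof.

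*Lemma 3.3: If $k>0$, then $S(w_0,p_0)>0$ for every $w_0>0$ and every $p_0\in\partial J(w_0)$.*

*Proof:* Suppose $S(w_0,p_0)\le0$. Being concave, $S(w_0,\cdot)$ is non-positive on $(0,p_0]$ or on $[p_0,\infty)$. Now $J'\le p_0$ to the right of $w_0$, and $J'\ge p_0$ to the left. Hence $S(w_0,J'(w))\le0$ for all regular $w$ on one side of $w_0$.

Take such $w$ close to $w_0$ and put $d=|w-w_0|$. Since $J$ is locally Lipschitz and strictly increasing, there are constants $\Lambda,m>0$, independent of $w$, such that $J'(w)\ge m$ and
$$S(w,J'(w))\le S(w,J'(w))-S(w_0,J'(w))=\beta[J(w)-J(w_0)]-r(w-w_0)J'(w)\le\Lambda d .$$
The holding $X=2\Lambda d/(\mu m)$ is at most $K(w)$ when $d$ is small. Using it in (3.1) gives
$$\Lambda d\ \ge\ \mu Xm-\tfrac12\sigma^2X^2|J''(w)|\ =\ 2\Lambda d-\frac{\Lambda^2d^2}{\gamma m^2}\,|J''(w)| .$$
Thus
$$|J''(w)|\ge\frac{\gamma m^2}{\Lambda\,|w-w_0|}$$
almost everywhere on a one-sided neighborhood of $w_0$. This contradicts the local integrability of $J''$. ■

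*Lemma 3.4: $J\in C^2(0,\infty)$.*

*Proof:* The case $k=0$ is treated in Appendix C, so let $k>0$. For $0<a<b$, the set $\{(w,p):a\le w\le b,\ p\in\partial J(w)\}$ is compact in $(0,\infty)^2$. By Lemma 3.3, $S$ has a positive minimum on it. By (2.2), Lemma 3.2 applies on $(a,b)$ once $|q|$ is large. So $J$ is concave and $J-\frac12qw^2$ is convex there. It follows that $J'$ exists everywhere and is locally Lipschitz.

The function $s(w)=S(w,J'(w))$ is therefore continuous and positive. Put
$$G(w)=\min_{0<X\le K(w)}\frac{2\,[s(w)-\mu XJ'(w)]}{\sigma^2X^2}.$$
The expression being minimized is a convex quadratic in $1/X$. Its minimizer is
$$\hat X(w)=\min\Big\{K(w),\ \frac{2s(w)}{\mu J'(w)}\Big\},$$
which is continuous and positive, so $G$ is continuous.

The inequality in (3.1) says that $J''\le G$. When it is an equality, the maximum defining $M$ is attained at some $X>0$, because $s>0$, and then $J''=G$. Consequently
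$$J''=\min\{G,0\}\quad\text{almost everywhere.}$$
A locally Lipschitz function whose derivative agrees almost everywhere with a continuous function is $C^1$. Applying this to $J'$ proves the lemma. ■

It remains to check the equation where $J''=0$. Lemma 3.1(ii) does not cover these points because short sales are unrestricted.

*Lemma 3.5: If $J\in C^1(0,\infty)$, then $S(w,J'(w))\le\mu K(w)J'(w)$ for all $w>0$.*

*Proof:* Let $D(w)=S(w,J'(w))-\mu K(w)J'(w)$, and suppose $(a,b)$ is a component of the open set $\{D>0\}$. By (2.2), Lemma 3.2 applies there for every $q<0$. So $J$ is convex, hence affine, on $(a,b)$, with some slope $p>0$. Then $D$ is affine on $(a,b)$ as well.

We have $D(a+)\le0$. This is clear if $a>0$, and if $a=0$ it follows from $\beta J(0+)=u(0)\le\tilde u(p)$. So $D$ is increasing on $(a,b)$ and cannot return to zero, which means $b=\infty$. But then $J$ grows linearly, contrary to Lemma 2.2(ii). ■

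*Proof of Theorem 2.1(i):* By Lemma 3.4 every point is regular. Where $J''<0$, the Bellman equation is (3.1). Where $J''=0$, it follows from (3.1), (2.2) and Lemma 3.5. The boundary condition is Lemma 2.2(i). ■

## IV. UNIQUENESS

### 4.1. Comparison of Solutions

*Lemma 4.1: If $V_1$ and $V_2$ are solutions and $V_1(w)=o(w^\theta)$ as $w\to\infty$, then $V_1\le V_2$.*

*Proof:* Let $\psi(w)=(w+L)^\theta$. Substituting $X=\pi(w+L)$ in $M$ gives
$$M(w,\psi',\psi'')+rw\psi'\le\rho(\theta)\psi\le\beta\psi .$$
For $\varepsilon>0$ put $f(w)=V_1(w)-V_2(w+\varepsilon)-\varepsilon\psi(w)$. Since $V_2$ is non-decreasing, $f(0+)\le0$ and $f(w)\to-\infty$ as $w\to\infty$.

If $f$ is positive somewhere, it has a positive maximum at some $w>0$. There $V_1'=V_2'+\varepsilon\psi'$ and $V_1''\le V_2''+\varepsilon\psi''$, where $V_2$ and its derivatives are evaluated at $w+\varepsilon$. The monotonicity of $M$ and $\tilde u$ and the subadditivity of $M$ give
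$$\beta V_1(w)\le H(w+\varepsilon,V_2',V_2'')+\varepsilon\,[M(w,\psi',\psi'')+rw\psi']\le\beta V_2(w+\varepsilon)+\varepsilon\beta\psi(w).$$
This says $f(w)\le0$, a contradiction. So $f\le0$, and we let $\varepsilon\to0$. ■

*Proof of Theorem 2.1(ii) and (iii):* Part (iii) follows from part (i), Lemma 2.2(ii) and Lemma 4.1.

For (ii), let $\beta>r+k\mu$, so that $\theta=1$, and let $V$ be a solution. By concavity, $V'(w)$ and $V(w)/w$ have a common limit $p\ge0$ at infinity. If $p>0$, then (2.2) gives
$$\beta V(w)\le\tilde u(p)+(r+k\mu)(w+L)V'(w).$$
Dividing by $w$ and letting $w\to\infty$ yields $\beta\le r+k\mu$, which is false. So $V(w)=o(w)$, and (iii) applies. ■

### 4.2. A Counterexample with Constant Relative Risk Aversion

We add to Merton's solution a homogeneous solution of the linear equation of Karatzas et al. (1986). For non-uniqueness in deterministic growth models, see Hosoya (2022).

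*Proposition 4.2: Let $u(C)=2\sqrt C$, $\mu=\sigma=1$, $r\ge0$, $\beta=1+2r/3$, $k\ge3$ and $L\ge0$. Then the hypotheses of VZ hold, $\theta=2/3$, and (2.3) has infinitely many strictly increasing, strictly concave solutions that are $O(w^\theta)$ at infinity.*

*Proof:* Merton's (1971) condition for the unconstrained value to be finite reads $\beta>(r+1)/2$ here, and it holds. The function $\rho$ is strictly increasing and $\rho(2/3)=\beta$, so $\theta=2/3$.

Let $a=3/(3+r)$. For each $\kappa\ge0$, define $V_\kappa$ parametrically by
$$w=\frac a{y^2}+\frac{2\kappa}{y^3},\qquad V_\kappa=\frac{2a}y+\frac{3\kappa}{y^2}\qquad(y>0).$$
The map $y\mapsto w$ is a decreasing diffeomorphism of $(0,\infty)$. We have $V_\kappa(0+)=0$, $V_\kappa'=y$ and $V_\kappa''<0$. The unconstrained maximizer in $M$ is
$$X=-\frac{V_\kappa'}{V_\kappa''}=\frac{2a}{y^2}+\frac{6\kappa}{y^3}\le3w\le K(w),$$
so it is feasible. Since $\tilde u(y)=1/y$,
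$$H=\tfrac12Xy+\frac1y+rwy=\frac{a+1+ra}y+\frac{(3+2r)\kappa}{y^2}=\beta V_\kappa .$$
Thus every $V_\kappa$ is a solution. For $\kappa>0$, the ratio $V_\kappa(w)/w^{2/3}$ tends to $3\kappa/(2\kappa)^{2/3}$, so these solutions are distinct. The value function is $V_0(w)=2\sqrt{aw}$. ■

## V. CONCLUDING REMARKS

Under (A1) and (A2), smoothness comes from the concavity of $J$ and from the investor's option to take a small position in the stock. For $k>0$, the second derivative of $u$ is never used. The proof also shows that the maximizing stock holding in the Bellman equation is then the continuous, strictly positive function $\hat X$ of Lemma 3.4.

Proposition 4.2 shows that the growth condition in Theorem 2.1(iii) cannot be dropped, replaced by concavity, or weakened from $o$ to $O$. We do not claim that uniqueness fails for every choice of parameters with $\beta\le r+k\mu$. The other results of VZ, on feedback policies and their qualitative properties, are not revisited here.

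## APPENDIX A: DYNAMIC PROGRAMMING

We only need to restart the problem from finitely many wealth levels, so no measurable selection is involved. Write $\Gamma_t=\int_0^te^{-\beta s}u(C_s)\,ds$. Terms containing $e^{-\beta\tau}$ are zero on $\{\tau=\infty\}$.

*Lemma A.1: Let $w>0$, let $\tau$ be a stopping time, and let $\xi$ be $\mathcal F_\tau$-measurable with finitely many values, all positive.*

*(i) If a policy is admissible and integrable, and $W_\tau=\xi$ on $\{\tau<\infty\}$, then $U(C)\le E[\Gamma_\tau+e^{-\beta\tau}J(\xi)]$.*

*(ii) If a policy is admissible and integrable up to $\tau$, and $W_\tau\ge\xi$ on $\{\tau<\infty\}$, then $J(w)\ge E[\Gamma_\tau+e^{-\beta\tau}J(\xi)]$.*

*Proof:* On $\{\tau<\infty\}$, the process $B^\tau=B_{\tau+\cdot}-B_\tau$ is a Brownian motion independent of $\mathcal F_\tau$.

(i) Up to null sets, a policy is a progressive functional of the Brownian path. Freeze the path up to $\tau$. Then $(X_{\tau+\cdot},C_{\tau+\cdot})$ becomes a progressive functional of $B^\tau$. Freezing commutes with stochastic integration: this is evident for simple integrands, and follows in general by almost sure convergence along a subsequence (compare Claisse, Talay and Tan (2016)). So for almost every frozen path, the shifted policy generates the wealth $W_{\tau+\cdot}$ and is admissible from $\xi$. Its conditional expected utility is therefore at most $J(\xi)$.

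(ii) For each value $x$ of $\xi$, choose an $\varepsilon$-optimal policy from $x$. On $\{\xi=x\}$, switch to it at time $\tau$, drive it by $B^\tau$, and leave $W_\tau-x$ in the bond. The result is admissible, and its utility is at least $E[\Gamma_\tau+e^{-\beta\tau}J(\xi)]-\varepsilon$. ■

*Lemma A.2: Let $0\le a<b<\infty$, and let $\varphi\in C^2[a,b]$ satisfy $\beta\varphi\ge H(\cdot,\varphi',\varphi'')$ on $[a,b]$. Suppose $\varphi(b)\ge J(b)$ and, if $a>0$, also $\varphi(a)\ge J(a)$. Then $J\le\varphi$ on $(a,b)$.*

*Proof:* Take an integrable admissible policy from $w\in(a,b)$. Let $\tau$ be the first time $W$ reaches $b$ or, if $a>0$, reaches $a$. Up to $\tau$, wealth stays in $[a,b]$. By Itô's formula, $\Gamma_t+e^{-\beta t}\varphi(W_t)$ stopped at $\tau$ is a local supermartingale, and it is dominated by an integrable random variable. With Lemma A.1(i),
$$U(C)\le E[\Gamma_\tau+e^{-\beta\tau}J(W_\tau)]\le E[\Gamma_\tau+e^{-\beta\tau}\varphi(W_\tau)]\le\varphi(w).\qquad■$$

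*Proof of Lemma 3.1:* Note that $S-M=\beta J-H$. On $I=[w-\delta,w+\delta]$ consider
$$\varphi_\pm(x)=P(x)\pm\eta\,[2(x-w)^2-\delta^2],$$
where we choose first $\eta>0$ small and then $\delta>0$ small. Throughout $I$, the triple $(\varphi_\pm,\varphi_\pm',\varphi_\pm'')$ is then as close as we wish to $(J(w),p,q)$.

(i) Suppose $\beta J(w)<H(w,p,q)$. Then there are constants $X<K(w)$ and $C>0$ with
$$\beta J(w)<u(C)+(rw+\mu X-C)p+\tfrac12\sigma^2X^2q .$$
By continuity, for all $x\in I$ we have $X\le K(x)$ and
$$\beta\varphi_-(x)\le u(C)+(rx+\mu X-C)\varphi_-'(x)+\tfrac12\sigma^2X^2\varphi_-''(x).$$
At the endpoints of $I$, $\varphi_-=P-\eta\delta^2\le J$. Use the constant policy $(X,C)$ until the time $\tau$ at which wealth reaches an endpoint. Itô's formula and Lemma A.1(ii) give
$$J(w)+\eta\delta^2=\varphi_-(w)\le E[\Gamma_\tau+e^{-\beta\tau}J(W_\tau)]\le J(w),$$
a contradiction.

(ii) Suppose $\beta J(w)>H(w,p,q)$. Since $p>0>q$, $H$ is continuous near $(w,p,q)$, so $\beta\varphi_+\ge H(\cdot,\varphi_+',\varphi_+'')$ on $I$. At the endpoints of $I$, $\varphi_+=P+\eta\delta^2\ge J$. Lemma A.2 gives $J(w)\le\varphi_+(w)=J(w)-\eta\delta^2$, a contradiction. ■

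## APPENDIX B: BEHAVIOR AT ZERO AND AT INFINITY

*Proof of Lemma 2.2(i):* Consuming nothing shows that $u(0)/\beta\le J(0)\le J(0+)$. For the reverse inequality, fix $\alpha\in(0,1)$ with $r\alpha+\gamma\alpha/(1-\alpha)\le\beta$. Given $m>0$, choose $N$ so large that $N\alpha/2\ge m$ and $\tilde u(m)/\beta+N\ge J(1)$. For $0<\varepsilon<1$ let
$$\varphi(w)=\tilde u(m)/\beta+N(w+\varepsilon)^\alpha .$$
Then $\varphi(1)\ge J(1)$, and $\varphi'\ge m$ on $[0,1]$. By (2.2),
$$H(w,\varphi',\varphi'')\le\tilde u(m)+\Big(r\alpha+\frac{\gamma\alpha}{1-\alpha}\Big)N(w+\varepsilon)^\alpha\le\beta\varphi(w).$$
Lemma A.2 gives $J\le\varphi$ on $(0,1)$. Letting $w\to0$ and $\varepsilon\to0$ yields $J(0+)\le\tilde u(m)/\beta$. Now let $m\to\infty$. ■

*Proof of Lemma 2.2(ii):* Since $J$ is increasing, it suffices to show that $\ell=\limsup_{N\to\infty}N^{-\theta}J(N)$ is at most zero.

If $\theta=1$, then $\beta\ge r+k\mu$. The inequality $u(C)\le\tilde u(p)+pC$ and Lemma 2.1(i) give
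$$J(w)\le\tilde u(p)/\beta+p(w+L)\qquad\text{for every }p>0,\tag{B.1}$$
so $\ell\le0$.

If $\theta<1$, let $\pi$ attain the maximum defining $\rho(\theta)=\beta$. Open a side account with initial value $h>0$, and keep the fraction $\pi$ of it in the stock. Its value satisfies
$$dY=(r+\mu\pi)Y\,dt+\sigma\pi Y\,dB,$$
and $e^{-\beta t}Y_t^\theta$ is a martingale. Let $\tau_N$ be the first time $Y$ reaches $N>h$. Optional stopping gives $Ee^{-\beta\tau_N}=(h/N)^\theta$, and $\tau_N\to\infty$ as $N\to\infty$.

For any integrable admissible policy $(X,C)$ from $w$, the policy $(X+\pi Y,C)$ is admissible from $w+h$, with wealth $W+Y$. Lemma A.1(ii) with $\xi=N$ gives
$$J(w+h)\ge E\,\Gamma_{\tau_N}+h^\theta N^{-\theta}J(N).$$
Letting $N\to\infty$ and then optimizing over $(X,C)$, we obtain $J(w+h)-J(w)\ge\ell h^\theta$. By concavity the left side is $O(h)$ as $h\to0$. Since $\theta<1$, it follows that $\ell\le0$. ■

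## APPENDIX C: THE CASE $k=0$

*Proof of Lemma 3.4 for $k=0$:* Here $M(w,p,q)=0$ for $p\ge0\ge q$. Taking one-sided limits in (3.1) gives $S(w,J'_\pm(w))\ge0$ for all $w>0$.

Suppose $J'_+(w)<p<J'_-(w)$. Strict concavity of $S(w,\cdot)$ gives $S(w,p)>0$. But Lemma 3.1(ii) applies with this $p$ and any $q<0$, and gives $S(w,p)\le0$. So $J$ has no kinks and is $C^1$. Lemma 3.5, whose proof does not use Lemma 3.4, now shows that
$$S(w,J'(w))=0\qquad(w>0).\tag{C.1}$$

If $\beta=r$, then $J(w)=u(rw)/\beta$. Indeed, the policy $X\equiv0$, $C\equiv rw$ attains this value, and (B.1) with $L=0$ and $p=u'(rw)$ shows that it cannot be exceeded. Hence $J$ is $C^2$.

If $\beta\ne r$, fix $w_0>0$ and let $p_0=J'(w_0)$. The function $S$ is $C^1$. If $\partial_pS(w_0,p_0)=0$, then $S(w_0,\cdot)\le0$ by concavity and (C.1). Therefore
$$0\le S(w,J'(w))-S(w_0,J'(w))=(\beta-r)\,p_0\,(w-w_0)+o(|w-w_0|),$$
which is false on one side of $w_0$. So $\partial_pS(w_0,p_0)\ne0$, and the implicit function theorem applied to (C.1) shows that $J'$ is $C^1$ near $w_0$. ■
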